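\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand{\dist}{\stackrel{d}{\to}}
\newcommand{\prob}{\stackrel{\mathbb{P}}{\to}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\begin{document}
\title{Goodness-of-fit threshold selection for censored extremes: a phase transition and a rule for all censoring levels}
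\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bladt and {\O}hlenschl{\ae}ger proposed to analyze censored heavy-tailed losses using the largest number of order statistics at which a Kolmogorov--Smirnov or Cram\'er--von Mises statistic of the Extreme Kaplan--Meier estimator lies below a fixed bound. We determine the asymptotic behavior of these rules. Whatever the bound, their success is decided by the proportion $p$ of uncensored observations in the tail. For $p>1/2$ they attain the rate of the best deterministic choice, and the limit law is given by a last-passage time. For $p<1/2$ the selected number stays bounded, and the tail index estimator is inconsistent. At $p=1/2$ the two rules differ, and the logarithm of the Cram\'er--von Mises choice follows a mixture of a point mass and the arcsine law. We then show that a total-time-on-test statistic makes the same principle work for every $p>0$. This yields confidence intervals that are asymptotically exact after selection and, in the Hall class, a consistent estimator of the optimal sample fraction.
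\end{abstract}

\section{Introduction}

The largest claims in an insurance portfolio tend to take the longest to settle. The observations that say most about the tail are therefore often right-censored. Every tail estimator for such data uses some number $k$ of upper order statistics, and the conclusions can depend heavily on it. In the motor insurance study of \cite{BO}, the estimated tail index ranges from $0.55$ to $1.01$ according to how $k$ is chosen.

\cite{BO} prove a functional limit theorem for the Extreme Kaplan--Meier (EKM) estimator of \cite{BR}. From it they derive two selection rules: take the largest $k$ at which the Kolmogorov--Smirnov (KS), or the Cram\'er--von Mises (CM), statistic comparing the EKM estimator with a fitted Pareto law is below a bound $L$. Their simulations are favorable for large samples and moderate censoring. Their theorem, however, concerns one deterministic sequence $k$, a bounded interval and a negligible bias. The rules inspect every $k<n$, use the whole half-line, and are meant to stop where the bias becomes visible. Even their consistency is left open.

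This paper determines when the rules work. Let $p$ be the limiting proportion of uncensored observations in the tail, $\hat k$ the selected number, and $k_n$ the number at which bias and standard deviation are of the same order. Under the usual second-order condition on the loss distribution, the following holds for every $L>0$.
\begin{itemize}
\item If $p>1/2$, then $\hat k/k_n$ converges in law to a positive and finite last-passage time. The censored Hill estimator at $\hat k$ has a limit law at the rate $k_n^{-1/2}$, with no logarithmic loss (Theorem \ref{thm:light}).
\item If $p<1/2$, then $\hat k$ is bounded in probability and the estimator is inconsistent (Theorem \ref{thm:heavy}).
\item If $p=1/2$, and the uncensored proportion converges at a mild rate, then the KS choice is again bounded. For the CM choice, $\log\hat k/\log k_n$ converges to an equal mixture of a point mass at zero and the arcsine law. Which of the two occurs is decided by whether the single largest observation is censored (Theorem \ref{thm:critical}).
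\end{itemize}
The reason is that the EKM estimator puts mass of order $k^{-p}$ on the largest few observations, whereas the statistics measure deviations on the scale $k^{-1/2}$. We remove the difficulty by using a total-time-on-test statistic. The resulting rule attains the rate $k_n^{-1/2}$ for every $p\in(0,1]$. The limit law of the studentized estimator depends on only one unknown parameter, which can be estimated. This permits valid inference at the selected threshold. None of the rate and coverage results requires a second-order condition on the censoring distribution.

Threshold selection for complete data is surveyed by \cite{BD}. Selection by successive goodness-of-fit tests is developed in \cite{CS} and \cite{BYZ}. Two papers are close to our analysis for $p>1/2$. \cite{GH} obtain optimal rates by comparing a different diagnostic with a critical value. \cite{DJRW} derive the limit of the KS distance as a process in $k$ for uncensored Pareto tails, and study its minimizer. \cite{DK} estimate the optimal sample fraction from two stopping times, and we borrow this device in Corollary \ref{cor:opt}. Adaptive methods with finite-sample guarantees lose a power of $\log\log n$, which is unavoidable for bounds that are uniform over second-order classes \citep{CK,LST}. Under censoring, the Gaussian theory of \cite{BR} requires $p>1/2$. \cite{EFG} and \cite{NGM} cover all censoring levels, but for a deterministic $k$, and \cite{BAB} propose a data-driven $k$ based on trimming. We know of no earlier limit law for a goodness-of-fit selection rule under censoring. Our results are asymptotic and hold for each fixed pair of distributions. We make no claim of uniformity or of finite-sample accuracy.

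Section \ref{sec:setting} gives the conditions and defines the rules. Section \ref{sec:proc} studies the tail processes simultaneously in $k$. Section \ref{sec:rules} proves the phase transition. Section \ref{sec:app} treats the total-time-on-test rule and its applications, and Section \ref{sec:conc} concludes.

\section{Setting}\label{sec:setting}

The losses $X_i>0$ are i.i.d.\ with continuous distribution function $F_X$. The censoring variables $Y_i>0$ are i.i.d., independent of the losses, and have continuous distribution function $F_Y$. The uncensored case $Y_i=\infty$ is allowed. The data are $Z_i=X_i\wedge Y_i$ and $\delta_i=I(X_i\le Y_i)$ for $i\le n$. We write $Z_{(1)}>\dots>Z_{(n)}$ for the order statistics in \emph{decreasing} order and $\delta_{(j)}$ for their concomitants. The cumulative hazards are $R_X=-\log(1-F_X)$ and $R_Z=-\log(1-F_Z)$.

The first condition is in force throughout.

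\begin{condition}\label{c1}
We have $1-F_X(x)=x^{-1/\gamma_X}L_X(x)$ with $\gamma_X>0$ and $L_X$ slowly varying. The variable $Z_1$ is unbounded, and a version of $p(z)=\pr(\delta_1=1\mid Z_1=z)$ tends to $p\in(0,1]$ as $z\to\infty$.
\end{condition}

Since $\dd R_X(z)=p(z)\dd R_Z(z)$, the tail $1-F_Z$ is regularly varying with index $-1/(p\gamma_X)$. If $F_Y$ has tail index $\gamma_Y$, then $p=\gamma_Y/(\gamma_X+\gamma_Y)$.

\begin{condition}\label{c2}
We have $L_X(x)=C_Xe^{-A(x)}$ with $C_X>0$, where $A$ has eventually constant sign $\varsigma\in\{-1,1\}$ and $|A|$ is regularly varying with index $-\nu<0$.
\end{condition}

This is the standard second-order condition with a negative second-order parameter \citep[Section 2.3]{dHF}. Put
\[
a(t)=A\big(F_Z^{\leftarrow}(1-1/t)\big),\qquad \beta=\nu p\gamma_X,\qquad b=\frac{\beta}{1+\beta}.
\]
Then $|a|$ is regularly varying with index $-\beta$. By asymptotic inversion there are integers $k_n=n^{2\beta/(1+2\beta)+o(1)}$ with
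\[
\sqrt{k_n}\,|a(n/k_n)|\to\sqrt p .
\]
For this, for the uniform convergence theorem and for Potter's bounds, see \citet[Section 1.5]{BGT}. The last condition is used only when $p=1/2$.

\begin{condition}\label{c3}
We have $p(z)=1/2+O((\log z)^{-2})$ as $z\to\infty$.
\end{condition}

The Burr and Fr\'echet models satisfy Conditions \ref{c1} and \ref{c2}, and also Condition \ref{c3} when $\gamma_X=\gamma_Y$.

\begin{definition}[Estimators]
For $1\le k<n$ and $x\ge1$, the EKM and censored Hill estimators are
\[
\F_{k,n}(x)=1-\prod_{i\le k:\,Z_{(i)}\le xZ_{(k+1)}}\Big(1-\frac{\delta_{(i)}}{i}\Big),\qquad \hat\gamma_k=\int_1^\infty\log x\dd\F_{k,n}(x).
\]
We also put
\[
T_k=\sum_{i\le k}\log\frac{Z_{(i)}}{Z_{(k+1)}},\qquad N_k=\sum_{i\le k}\delta_{(i)},\qquad \tilde\gamma_k=\frac{T_k}{N_k}.
\]
\end{definition}

The estimator $\hat\gamma_k$ originates in \cite{WW}, and $\tilde\gamma_k$ in \cite{BGDF}.

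\begin{definition}[Statistics and selection rules]
Let $F^\circ_g(x)=1-x^{-1/g}$ and
\begin{gather*}
D_k^{\KS}=\sqrt k\,\|\F_{k,n}-F^\circ_{\hat\gamma_k}\|_\infty,\qquad
D_k^{\CM}=\Big(k\int_1^\infty(\F_{k,n}-F^\circ_{\hat\gamma_k})^2\dd F^\circ_{\hat\gamma_k}\Big)^{1/2},\\
D_k^{\TT}=\sqrt{N_k}\,\max_{j\le k}\Big|\frac{T_j}{T_k}-\frac{N_j}{N_k}\Big|.
\end{gather*}
All three are set to $\infty$ if $N_k=0$. Given one of the statistics and $L>0$, call $k$ \emph{accepted} if $D_k<L$. Let $\hat k$ be the largest accepted $k<n$, with $\hat k=1$ if there is none. A superscript indicates the statistic.
\end{definition}

The rules $\hat k^{\KS}$ and $\hat k^{\CM}$ are those of \cite{BO}, whose bound for the second is our $L^2$. They use the default $0.2n$ when nothing is accepted, which does not affect any statement about the set of accepted $k$. The statistic $D^{\TT}_k$ is the classical total-time-on-test comparison \citep{BP}, applied to the logarithms of the largest observations.

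A sequence $m=m_n$ of integers is \emph{intermediate} if $m\to\infty$ and $m/n\to0$. All $\Op$ and $\op$ terms are \emph{uniform} over the stated range of indices. Thus $u_{j,k}=\Op(v_{j,k})$ means that $\max_{j,k}|u_{j,k}|/v_{j,k}$ is bounded in probability as $n\to\infty$. We say that an event holds \emph{with high probability} if the lower limit of its probability can be made arbitrarily close to one by choosing the constants in it suitably. The letters $c$ and $C$ denote positive constants that may vary.

\section{Convergence of sequential tail processes}\label{sec:proc}

We first construct all sample fractions from one martingale. Let $\xi_i$ be standard exponential and $U_i$ standard uniform variables, all independent. Put
\[
E_j=\sum_{i=j}^n\frac{\xi_i}{i},\qquad z(r)=F_Z^{\leftarrow}(1-e^{-r}),\qquad \pi(r)=p(z(r)),\qquad\omega(r)=\sup_{s\ge r}|\pi(s)-p|.
\]
By R\'enyi's representation we may take $Z_{(j)}=z(E_j)$ and $\delta_{(j)}=I(U_j\le\pi(E_j))$. Note that $R_X(z(r))=\int_0^r\pi$ and $\omega(r)\to0$. Define
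\[
\varepsilon_i=\int_0^{\xi_i}\pi(E_{i+1}+x/i)\dd x-\delta_{(i)},\qquad \varepsilon_i^\circ=p\xi_i-I(U_i\le p).
\]
Given $\mathcal G_{i+1}=\sigma(\xi_l,U_l:l>i)$, both terms of $\varepsilon_i$ have mean $\int_0^\infty\pi(E_{i+1}+x/i)e^{-x}\dd x$. Hence the $\varepsilon_i$ are martingale differences in decreasing order of $i$. So are the $\varepsilon_i^\circ$, which are i.i.d.\ with variance $p$. Directly from the definitions,
\begin{equation}\label{eq:couple}
|\varepsilon_i|\le1+\xi_i,\qquad \E\big[(\varepsilon_i-\varepsilon_i^\circ)^2\mid\mathcal G_{i+1}\big]\le6\,\omega(E_{i+1}).
\end{equation}
For $1\le j\le k+1\le n$ put
\begin{align*}
y_{j,k}&=\frac1{\gamma_X}\log\frac{Z_{(j)}}{Z_{(k+1)}},& S_{j,k}&=\prod_{i=j}^k\Big(1-\frac{\delta_{(i)}}i\Big),\\
M_{j,k}&=\sum_{i=j}^k\frac{\varepsilon_i}i,& B_{j,k}&=\log\frac{L_X(Z_{(j)})}{L_X(Z_{(k+1)})}.
\end{align*}
Then
\begin{gather}
y_{j,k}-B_{j,k}=R_X(Z_{(j)})-R_X(Z_{(k+1)})=\sum_{i=j}^k\frac{\delta_{(i)}}i+M_{j,k},\label{eq:basic}\\
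0\le-\log S_{j+1,k}-\sum_{i=j+1}^k\frac{\delta_{(i)}}i\le\frac1j\qquad(j\le k).\label{eq:log}
\end{gather}
The bias term $B_{j,k}$ involves only $L_X$. This is why no second-order condition on $F_Y$ is needed. Let $\lambda_m(j)=(1+|\log(j/m)|)^{1/3}$.

\begin{lemma}[Uniform bounds]\label{lem:bounds}
Let $m=m_n\ge1$ be deterministic.
\begin{itemize}
\item[(a)] For $j\le n$, $E_j=\log(n/j)+\Op(j^{-1/3})$.
\item[(b)] For $j\le k<n$, $M_{j,k}=\Op(j^{-1/2}\lambda_m(j))$ and $\sum_{i\le j}\varepsilon_i=\Op(j^{1/2}\lambda_m(j))$.
\item[(c)] If $m$ is intermediate, then for $j\le k\le m$ each of $-\log S_{j+1,k}$, $y_{j,k}-B_{j,k}$ and $y_{j+1,k}-B_{j+1,k}$ equals
\[
\{p+O(\omega(E_{m+1}))\}\log(k/j)+\Op(j^{-1/3}).
\]
\item[(d)] Under Condition \ref{c2}, for all $C,\kappa>0$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\pr\Big(\max_{K\le k\le n/K}\,\max_{j\le Ck}\Big|\frac{A(Z_{(j)})}{a(n/k)}-\Big(\frac jk\Big)^\beta\Big|>\kappa\Big)=0.
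\]
\end{itemize}
\end{lemma}

\begin{proof}
For martingale differences $d_i$, the inequalities of Doob and Burkholder bound the $L^4$ norm of the largest absolute sum over an interval of indices by $C(\sum\|d_i\|_4^2)^{1/2}$. On the block $2^l\le j<2^{l+1}$, the maxima of $|M_{j,k}|$ and of $|\sum_{i\le j}\varepsilon_i|$ therefore have $L^4$ norms at most $C2^{-l/2}$ and $C2^{l/2}$. Since $\sum_l\lambda_m(2^l)^{-4}$ is bounded uniformly in $m$, (b) follows. The same argument for $\xi_i-1$, with $m=1$, gives (a).

The middle term of \eqref{eq:basic} is $\int_{E_{k+1}}^{E_j}\pi$. So (c) follows from (a), (b) and \eqref{eq:log}.

For (d), note that $A(Z_{(j)})=a(e^{E_j})$ and $e^{E_j}=(n/k)(k/j)\exp\{\Op(j^{-1/3})\}$. Now $a(tx)/a(t)\to x^{-\beta}$ uniformly on each half-line $[c,\infty)$, and $\max_{j\le Ck}(j/k)^\beta j^{-1/3}\to0$ as $k\to\infty$.
\end{proof}

Under Condition \ref{c2}, part (d) shows that for every intermediate $m$ and every $C$,
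\begin{equation}\label{eq:bias}
B_{j,k}=a(n/m)\big\{(k/m)^\beta-(j/m)^\beta+\op(1)\big\},\qquad j\le k+1,\ k\le Cm.
\end{equation}
In particular, $m=k_n$ satisfies, for every $C$,
\begin{equation}\label{eq:H}
\sqrt{m/p}\,B_{j,k}=\varsigma\big\{(k/m)^\beta-(j/m)^\beta\big\}+\op(1),\qquad j\le k+1,\ k\le Cm.
\end{equation}
Without Condition \ref{c2}, slow variation still gives $B_{j,k}\prob0$ for fixed $j$ and $k$. By a diagonal argument, \eqref{eq:H} then holds with $\varsigma=0$ for some slowly growing intermediate $m$.

We pass to the logarithmic scale and write
\[
\hat S_k(y)=1-\F_{k,n}(e^{\gamma_Xy}),\quad S^x(y)=\frac{1-F_X(xe^{\gamma_Xy})}{1-F_X(x)},\quad \theta_k=\frac{\hat\gamma_k}{\gamma_X},\quad\tilde\theta_k=\frac{\tilde\gamma_k}{\gamma_X}.
\]
The fitted survival function is then $e^{-y/\theta_k}$.

\begin{lemma}[Representations of the estimators]\label{lem:rep}
Let $1\le k<n$.
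\begin{itemize}
\item[(a)] For $y\ge0$ let $j=j(y)\ge1$ be the least index with $y_{j+1,k}\le y$. Then
\[
|\hat S_k(y)-e^{-y}|\le\big(S_{j+1,k}\vee e^{-y_{j+1,k}}\big)\Big(\max_{i\in\{j,j+1\}}|M_{i,k}+B_{i,k}|+\frac1j\Big).
\]
\item[(b)] For any deterministic $m$, $\sup_{y\le1}|\hat S_k(y)-S^{Z_{(k+1)}}(y)|=\Op(k^{-1/2}\lambda_m(k))$.
\item[(c)] With $w_k=1/S_{2,k}$ and $Q_k=\sum_{i\le k}w_i\varepsilon_i/i$,
\[
\Big|\theta_k-1-\frac{Q_k-(1-\delta_{(1)})(1+y_{1,k})}{w_k}\Big|\le\max_{j\le k}|B_{j,k}|.
\]
\item[(d)] $T_k/\gamma_X-N_k=\sum_{i\le k}\varepsilon_i+\sum_{i\le k}B_{i,k}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $j=1$ the bound is trivial. For $j\ge2$ we have $y_{j+1,k}\le y<y_{j,k}$ and $\hat S_k(y)=S_{j+1,k}$. By \eqref{eq:basic} and \eqref{eq:log},
\begin{equation}\label{eq:sandwich}
M_{j+1,k}+B_{j+1,k}-1/j\le y+\log\hat S_k(y)\le M_{j,k}+B_{j,k}+1/j.
\end{equation}
The mean value theorem gives the claim.

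(b) The same argument, with the middle term of \eqref{eq:basic} in place of $y_{j,k}$, bounds the difference by $|M_{j,k}|\vee|M_{j+1,k}|+1/j$. For $y\le1$,
\[
E_{j+1}-E_{k+1}\le\sup_{x>0}\{R_Z(e^{\gamma_X}x)-R_Z(x)\}<\infty.
\]
Hence $k/j=\Op(1)$ by Lemma \ref{lem:bounds}(a), and Lemma \ref{lem:bounds}(b) applies.

(c) Integration by parts gives
\begin{equation}\label{eq:hill}
\theta_k=\int_0^{y_{1,k}}\hat S_k(y)\dd y-S_{1,k}y_{1,k}=\sum_{i\le k}S_{i+1,k}(y_{i,k}-y_{i+1,k})-S_{1,k}y_{1,k}.
\end{equation}
Insert $y_{i,k}-y_{i+1,k}=\delta_{(i)}/i+\varepsilon_i/i+(B_{i,k}-B_{i+1,k})$. The first terms contribute $1-S_{1,k}$, and $S_{1,k}=(1-\delta_{(1)})/w_k$. The second terms contribute $Q_k/w_k$, since $S_{i+1,k}=w_i/w_k$. The third terms contribute $S_{2,k}B_{1,k}+\sum_{i=2}^k(S_{i+1,k}-S_{i,k})B_{i,k}$, a convex combination of the $B_{i,k}$.

(d) Sum \eqref{eq:basic} over $j\le k$.
\end{proof}

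\begin{definition}[Limit processes]
Let $\W$ be a standard Brownian motion. For $t>0$ put
\[
\X(t)=\W(t)+\varsigma bt^{1+\beta},\quad\Y(t)=\int_1^t\frac{\dd\X(s)}s,\quad\D^{\TT}(t)=\frac1{\sqrt t}\sup_{s\le t}\Big|\X(s)-\frac st\X(t)\Big|.
\]
For $p>1/2$ put also
\begin{gather*}
\mathbb H_t(y)=\sqrt{pt}\,e^{-y}\{\Y(t)-\Y(te^{-y/p})\},\qquad \Gamma(t)=\int_0^\infty\mathbb H_t(y)\dd y,\\
\G_t(y)=\mathbb H_t(y)-\Gamma(t)ye^{-y},\\
\D^{\KS}(t)=\sup_{y\ge0}|\G_t(y)|,\qquad\D^{\CM}(t)=\Big(\int_0^\infty\G_t(y)^2e^{-y}\dd y\Big)^{1/2}.
\end{gather*}
\end{definition}

By the law of the iterated logarithm, almost surely
\begin{equation}\label{eq:lil}
\sup_{s>0}\frac{\sqrt s}{\lambda_1(s)}\Big(\frac{|\W(s)|}s+\Big|\int_s^\infty\frac{\dd\W(u)}u\Big|\Big)<\infty.
\end{equation}
So for $p>1/2$ the function $\mathbb H_t$ decays exponentially, locally uniformly in $t$. All the processes above are continuous in $t$.

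\begin{theorem}[Weak convergence along the sample fraction]\label{thm:seq}
Let $m$ be intermediate and satisfy \eqref{eq:H} with $\varsigma\in\{-1,0,1\}$. Put $k=\lfloor mt\rfloor$. Then, uniformly for $t$ in compact subsets of $(0,\infty)$,
\[
\big(D_k^{\TT},\sqrt{N_k}(\tilde\theta_k-1)\big)\dist\big(\D^{\TT}(t),\X(t)/\sqrt t\big).
\]
If $p>1/2$, then in the same sense
\[
\big(D_k^{\KS},D_k^{\CM},\sqrt k(\theta_k-1)\big)\dist\big(\D^{\KS}(t),\D^{\CM}(t),\Gamma(t)\big).
\]
\end{theorem}

\begin{proof}
Donsker's theorem for the $\varepsilon_i^\circ$, together with \eqref{eq:couple} and Doob's inequality, gives $(pm)^{-1/2}\sum_{i\le mt}\varepsilon_i\dist\W(t)$ on bounded intervals. Likewise $N_k/(pm)\prob t$ uniformly. By Lemma \ref{lem:rep}(d) and \eqref{eq:H}, the quantity $J_k=T_k/\gamma_X-N_k$ satisfies $J_k/\sqrt{pm}\dist\X(t)$. The first assertion follows from
\begin{equation}\label{eq:cusum}
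\sqrt{N_k}(\tilde\theta_k-1)=\frac{J_k}{\sqrt{N_k}},\qquad D_k^{\TT}=\frac1{\tilde\theta_k\sqrt{N_k}}\max_{j\le k}\Big|J_j-\frac{N_j}{N_k}J_k\Big|.
\end{equation}

Summation by parts and \eqref{eq:H} give $\sqrt{m/p}\,(M+B)_{\lfloor ms\rfloor,k}\dist\Y(t)-\Y(s)$ uniformly for $s\le t$ in compact subsets of $(0,\infty)$. For bounded $y$, Lemma \ref{lem:bounds}(c) gives $j(y)/m\prob te^{-y/p}$ uniformly. By \eqref{eq:sandwich},
\begin{equation}\label{eq:Hconv}
\sqrt k\{\hat S_k(y)-e^{-y}\}\dist\mathbb H_t(y)
\end{equation}
uniformly on compact sets of $(t,y)$.

Let $p>1/2$ and choose $q\in(1/2,p)$. By Lemma \ref{lem:bounds}(c), the first factor in Lemma \ref{lem:rep}(a) is $\Op((j/k)^q)$, and $y\wedge y_{1,k}\le y_{j,k}\le2\log(k/j)+\Op(1)$. Hence, for some $\kappa>0$ and all $y\ge0$,
\[
\sqrt k\,|\hat S_k(y)-e^{-y}|=\Op\big((j/k)^{q-1/2}\lambda_m(j)\big)=\Op\big(e^{-\kappa(y\wedge y_{1,k})}\big).
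\]
Since $y_{1,k}\prob\infty$, the convergence \eqref{eq:Hconv} is uniform in $y\ge0$ and may be integrated over $[0,y_{1,k}]$. Moreover $\sqrt k(e^{-y_{1,k}}+S_{1,k}y_{1,k})=\Op(k^{1/2-q}\log k)$. So \eqref{eq:hill} gives $\sqrt k(\theta_k-1)\dist\Gamma(t)$, jointly with \eqref{eq:Hconv}.

Finally, as $\theta\to1$ we have $e^{-y/\theta}-e^{-y}=(\theta-1)ye^{-y}+O((\theta-1)^2)$ uniformly in $y$, and the density $e^{-y/\theta}/\theta$ tends to $e^{-y}$ in $L^1$. This gives the limits of the two statistics.
\end{proof}

The second moments of the limiting errors are
\begin{equation}\label{eq:amse}
\E\Big[\frac{\Gamma(t)^2}t\Big]=\frac p{(2p-1)t}+\frac{p\beta^2t^{2\beta}}{(p+\beta)^2},\qquad\E\Big[\frac{\X(t)^2}{t^2}\Big]=\frac1t+b^2t^{2\beta}\qquad(\varsigma\ne0).
\end{equation}
For either estimator, the asymptotic mean squared error is thus minimized at a constant multiple of $k_n$, and $k_n^{-1/2}$ is the rate of the best deterministic choice.

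A last-passage time is not a continuous functional at a path that touches the level without crossing it. The next lemma excludes this for each $L$.

\begin{lemma}[Last-passage times]\label{lem:last}
Let $\D$ be $\D^{\TT}$ or, if $p>1/2$, one of $\D^{\KS}$ and $\D^{\CM}$. For $L>0$ put $\tau=\sup\{t:\D(t)<L\}$. Almost surely, $\D(t)<L$ for arbitrarily small $t$. If $\varsigma\ne0$, then almost surely $\tau<\infty$ and $\D(t)>L$ for all $t>\tau$.
\end{lemma}

\begin{proof}
In each case $\D(t)=\|\G_t^\circ+\varsigma t^{1/2+\beta}g\|$. Here $\G_t^\circ$ is a centered Gaussian element of a separable Banach space. It is determined by $\W$ on $[0,t]$, and its law does not depend on $t$. The function $g$ is
\[
b(u^{1+\beta}-u),\quad u\in[0,1],\qquad\text{or}\qquad\sqrt p\,e^{-y}\Big(1-e^{-\beta y/p}-\frac{\beta y}{p+\beta}\Big),\quad y\ge0,
\]
so $g\neq0$. A centered Gaussian measure charges every ball around the origin. Hence $\|\G_{1/l}^\circ\|<L/2$ for infinitely many integers $l$ with positive probability, and then with probability one by Blumenthal's law. This proves the first claim. By \eqref{eq:lil}, $\|\G_t^\circ\|=O(\lambda_1(t))$, so $\D(t)\to\infty$ if $\varsigma\ne0$.

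For rational $r>0$, consider the stopping time $\sigma=\inf\{t\ge r:\D(t)\le L\}$. It suffices to show that, almost surely on $\{\sigma<\infty,\D(\sigma)=L\}$, some $t>\sigma$ has $\D(t)<L$.

Take $\D^{\TT}$ first. By the strong Markov property and the law of the iterated logarithm, $\X(t)-t\X(\sigma)/\sigma$ has zeros $t\downarrow\sigma$. At such zeros close to $\sigma$ we have $\D^{\TT}(t)=(\sigma/t)^{1/2}L<L$.

For the other two statistics, substitute $s=te^{-y/p}$. Then
\[
\G_t(y)=\sqrt p\,t^{1/2-p}s^p\varrho_t(s),\qquad\varrho_t(s)=\Y(t)-\Y(s)-c_t\log(t/s),
\]
where $c_t$ is determined by $\int_0^t\varrho_t(s)s^{p-1}\dd s=0$. Use the same formula to define $\varrho_\sigma(s)$ for $s>\sigma$. As before, $\varrho_\sigma$ has zeros $t\downarrow\sigma$. At such a zero,
\[
\varrho_t(s)-\varrho_\sigma(s)=(c_\sigma-c_t)\log(t/s).
\]
Integrating against $s^{p-1}$ over $(0,t)$ gives
\[
(c_t-c_\sigma)\,t^p/p^2=\int_\sigma^t\varrho_\sigma(s)s^{p-1}\dd s=o(t-\sigma).
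\]
Now $\D^{\KS}(t)=\sqrt p\,t^{1/2-p}\sup_{s\le t}s^p|\varrho_t(s)|$ and $\D^{\CM}(t)^2=p^2t^{1-3p}\int_0^ts^{3p-1}\varrho_t(s)^2\dd s$. Along the zeros we therefore get, in the two cases respectively,
\[
\D^{\KS}(t)=(t/\sigma)^{1/2-p}L+o(t-\sigma),\qquad\D^{\CM}(t)^2=(t/\sigma)^{1-3p}L^2+o(t-\sigma).
\]
Both exponents are negative, which completes the proof.
\end{proof}

\section{Asymptotic behavior of the KS and CM rules}\label{sec:rules}

In this section $L>0$ is fixed, and $\hat k$ is $\hat k^{\KS}$ or $\hat k^{\CM}$. Since $D_k^{\CM}\le D_k^{\KS}$, every accepted $k$ satisfies $D_k^{\CM}<L$. We begin with consequences of acceptance that hold for all $p$ and over the whole range $k<n$.

\begin{lemma}[Accepted sample fractions]\label{lem:acc}
\leavevmode
\begin{itemize}
\item[(a)] Let $\kappa>0$. For $K$ large, with high probability every accepted $k\ge K$ has $|\theta_k-1|\le\kappa$.
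\item[(b)] Under Condition \ref{c2}, $\hat k=\Op(k_n)$. Moreover, for $K$ and $H$ large, with high probability every accepted $k\ge K$ has $\sqrt k|\theta_k-1|\le H\lambda_1(k)$.
\end{itemize}
\end{lemma}

\begin{proof}
A nondecreasing map $f:[0,1]\to[0,1]$ satisfies $\int_0^1(f(v)-v)^2\dd v\ge\sup_v|f(v)-v|^3/3$. Hence acceptance implies
\begin{equation}\label{eq:sup}
\sup_y|\hat S_k(y)-e^{-y/\theta_k}|\le(3L^2/k)^{1/3}.
\end{equation}
Fix a large $x_0$, and first consider accepted $k$ with $Z_{(k+1)}<x_0$. All such $k$ are at least $\#\{i:Z_i\ge x_0\}$, which tends to infinity. Let $\bar F_n$ be the ordinary Kaplan--Meier survival function, which is pointwise consistent for $1-F_X$. With $y_0=\gamma_X^{-1}\log(x_0/Z_{(k+1)})$,
\[
\hat S_k(y_0)\ge\bar F_n(x_0),\qquad\frac{\hat S_k(y_0+y)}{\hat S_k(y_0)}=\frac{\bar F_n(x_0e^{\gamma_Xy})}{\bar F_n(x_0)}.
\]
Together with \eqref{eq:sup} this gives, uniformly over these $k$,
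\begin{equation}\label{eq:bulk}
e^{-y/\theta_k}=S^{x_0}(y)+\op(1),\qquad y=1,2.
\end{equation}

(a) For $x_0$ large, $S^x(1)$ is as close to $e^{-1}$ as we wish for all $x\ge x_0$. If $Z_{(k+1)}<x_0$, use \eqref{eq:bulk}. Otherwise use \eqref{eq:sup} at $y=1$ and Lemma \ref{lem:rep}(b) with $m=1$.

(b) As $x\to\infty$, uniformly for $y\le2$,
\begin{equation}\label{eq:second}
-\log S^x(y)=y-A(x)\{1-e^{-\beta y/p}+o(1)\}.
\end{equation}
Thus $S^{x_0}(2)\ne S^{x_0}(1)^2$ for large $x_0$. By \eqref{eq:bulk}, with probability tending to one every accepted $k$ has $Z_{(k+1)}\ge x_0$.

The functions $y$ and $1-e^{-\beta y/p}$ are linearly independent in $L^2[0,1]$. So \eqref{eq:second} also gives, for $x\ge x_0$ and $\theta\in[1/2,2]$,
\[
\Big(\int_0^1\{S^x(y)-e^{-y/\theta}\}^2\,\frac{e^{-y/\theta}}\theta\dd y\Big)^{1/2}\ge c\,(|\theta-1|+|A(x)|).
\]
Combine this with (a) and Lemma \ref{lem:rep}(b). For any given sequence $m$, with high probability every accepted $k\ge K$ satisfies
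\[
\sqrt k\,\big(|\theta_k-1|+|A(Z_{(k+1)})|\big)\le H\lambda_m(k).
\]
The choice $m=1$ gives the second claim. For accepted $k\ge k_n$ we have $x_0\le Z_{(k+1)}\le Z_{(k_n)}$. Potter's bounds and Lemma \ref{lem:bounds}(d) then give $|A(Z_{(k+1)})|\ge ck_n^{-1/2}$ with probability tending to one. The choice $m=k_n$ yields $c\sqrt{k/k_n}\le H\lambda_{k_n}(k)$, which bounds $k/k_n$.
\end{proof}

\subsection{Light censoring}

\begin{theorem}[Rate optimality for $p>1/2$]\label{thm:light}
Let $p>1/2$. Then $\hat\gamma_{\hat k}\prob\gamma_X$. If Condition \ref{c2} holds, then
\[
\Big(\frac{\hat k}{k_n},\ \sqrt{k_n}\,(\hat\gamma_{\hat k}-\gamma_X)\Big)\dist\Big(\tau,\ \gamma_X\frac{\Gamma(\tau)}{\sqrt\tau}\Big),
\]
where $\tau\in(0,\infty)$ is the last time at which $\D^{\KS}$, respectively $\D^{\CM}$, is below $L$.
\end{theorem}

\begin{proof}
Take $m$ satisfying \eqref{eq:H} with $\varsigma=0$. By Theorem \ref{thm:seq},
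\[
\liminf_{n\to\infty}\pr(\hat k\ge\lfloor cm\rfloor)\ge\pr\Big(\inf_{c\le t\le1}\D(t)<L\Big).
\]
By Lemma \ref{lem:last}, the right side tends to one as $c\downarrow0$. So $\hat k\prob\infty$, and Lemma \ref{lem:acc}(a) gives consistency.

Under Condition \ref{c2} take $m=k_n$. By Lemma \ref{lem:last}, almost every path of $\D$ has the following property: if $f_n\to\D$ locally uniformly on $(0,\infty)$ and $C>\tau$, then $\sup\{t\le C:f_n(t)<L\}\to\tau$. For large $C$, the events $\tau<C$ and $\hat k<Ck_n$ have high probability, the latter by Lemma \ref{lem:acc}(b). The result follows from Theorem \ref{thm:seq}, Skorokhod's representation and the continuity of $\Gamma$.
\end{proof}

\subsection{Heavy censoring}

For $p<1/2$, the error of $\hat\gamma_k$ is dominated by the largest observations. It is then too large to be compatible with Lemma \ref{lem:acc}(b), simultaneously for all large $k$.

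\begin{theorem}[Inconsistency for $p<1/2$]\label{thm:heavy}
Let $p<1/2$ and let Condition \ref{c2} hold. Then $\hat k=\Op(1)$, and
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\pr\big(|\hat\gamma_{\hat k}-\gamma_X|\le\eta\big)=0.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:acc}(b), we may restrict attention to $k\le m=\lfloor Ck_n\rfloor$. Choose $q\in(p,1/2)$ and put $\kappa=(1/2-q)/2$. Lemma \ref{lem:bounds}(c) gives $w_k=\Op(k^q)$. Since $0\le w_i-w_{i-1}\le w_i/i$, summation by parts and Lemma \ref{lem:bounds}(b) show that for $1\le K\le k\le m$,
\[
Q_k-Q_K=w_KM_{K+1,k}+\sum_{i=K+1}^k(w_i-w_{i-1})M_{i,k}=\Op(K^{-\kappa}).
\]
In particular $Q_k=\Op(1)$. By \eqref{eq:H}, $w_k\max_j|B_{j,k}|=\Op(k^{-\kappa})$. Now apply Lemmas \ref{lem:rep}(c) and \ref{lem:acc}(b). There is a constant $H$, not depending on the large integer $K$, such that with high probability every accepted $k\ge K$ satisfies
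\begin{equation}\label{eq:trap}
\big|Q_K-(1-\delta_{(1)})(1+y_{1,k})\big|\le HK^{-\kappa}.
\end{equation}

If $\delta_{(1)}=0$, then \eqref{eq:trap} fails with high probability for large $K$, because $y_{1,k}\ge y_{1,K}\ge(p/2)\log K-\Op(1)$. If $\delta_{(1)}=1$, it requires $|Q_K|\le HK^{-\kappa}$. For fixed $i$ we have $\varepsilon_i\prob\varepsilon_i^\circ$ and $\delta_{(i)}\prob I(U_i\le p)$. So, for fixed $K$, $Q_K$ converges in probability to $p\xi_1$ plus a variable independent of $\xi_1$. This limit has a density bounded by $1/p$, whence
\[
\limsup_{n\to\infty}\pr(|Q_K|\le HK^{-\kappa})\le2HK^{-\kappa}/p.
\]
Letting $K\to\infty$ proves $\hat k=\Op(1)$.

For fixed $k$, \eqref{eq:hill} shows that $\theta_k$ converges in probability to a linear combination of $\xi_1,\dots,\xi_k$ whose coefficients depend only on the $U_i$. This limit has no atom at $1$. The last claim follows from
\begin{equation}\label{eq:incons}
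\pr(|\theta_{\hat k}-1|\le\eta)\le\pr(\hat k>K)+\sum_{k\le K}\pr(|\theta_k-1|\le\eta).\qedhere
\end{equation}
\end{proof}

\subsection{Critical censoring}

At $p=1/2$, the normalized error of $\hat\gamma_k$ behaves like a Brownian motion in the time $\log k$, and acceptance is possible only near its zeros. To show that acceptance does occur there, we need an expansion accurate to $\op(1)$. Put $\Lambda=\log k_n$ and $v_k=w_k/\sqrt k$.

\begin{lemma}[Expansion at $p=1/2$]\label{lem:crit}
Let Conditions \ref{c2} and \ref{c3} hold, let $m=\lfloor Ck_n\rfloor$, and let $0<\alpha<\alpha'<1$. On an extension of the probability space there are a Brownian motion $\V$ and variables $x_n=\Op(1)$ with the following properties.
\begin{itemize}
\item[(a)] For $k\le m$, both $v_k$ and $1/v_k$ are $\Op(1)$, and
\[
\sqrt k(\theta_k-1)=-(1-\delta_{(1)})\frac{\log k}{2v_k}+\Op\big((1+\log k)^{2/3}\big).
\]
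\item[(b)] On $\{\delta_{(1)}=1\}$, for $k_n^\alpha\le k\le m$,
\[
\sqrt{2k}(\theta_k-1)=\V(\log k)-x_n+\Op\big(\sqrt{k/k_n}\big)+\op(1).
\]
\item[(c)] Let $\mathcal N(u)=\sup_{0\le r\le u}e^{-(u-r)/16}|\V(u)-\V(r)|$. On $\{\delta_{(1)}=1\}$, for $k_n^\alpha\le k\le k_n^{\alpha'}$,
\[
D_k^{\CM}\le\Op(1)\big\{|\V(\log k)-x_n|+\mathcal N(\log k)\big\}+\op(1).
\]
\end{itemize}
Moreover, $\delta_{(1)}$ is asymptotically independent of $(\V(\Lambda s)/\sqrt\Lambda)_{0\le s\le1}$.
\end{lemma}

\begin{proof}
With probability tending to one, $E_{m+1}\ge c\Lambda$. By Condition \ref{c3}, $\omega(c\Lambda)=O(\Lambda^{-2})$. Multiply $\varepsilon_i-\varepsilon_i^\circ$ by the predictable indicator $I(E_{i+1}\ge c\Lambda)$, and apply \eqref{eq:couple} and Doob's inequality. For $j\le k\le m$ this gives
\begin{equation}\label{eq:diff}
\sum_{i\le k}\frac{\varepsilon_i-\varepsilon_i^\circ}{\sqrt i}=\Op(\Lambda^{-1/2}),\qquad\sqrt j\sum_{i=j}^k\frac{\varepsilon_i-\varepsilon_i^\circ}i=\Op(\Lambda^{-1/2}).
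\end{equation}
For the second bound we have added the second moments over the $O(\Lambda)$ dyadic blocks of $j$.

The $\varepsilon_i^\circ$ have variance $1/2$ and a finite exponential moment. By \cite{KMT}, there is a Brownian motion $\W$ with $\sqrt2\sum_{i\le s}\varepsilon_i^\circ=\W(s)+O(\log s)$ almost surely as $s\to\infty$. Put $\V(u)=\int_1^{e^u}s^{-1/2}\dd\W(s)$, which is again a standard Brownian motion. Integration by parts shows that almost surely
\begin{gather}
\sqrt2\sum_{i\le k}\frac{\varepsilon_i^\circ}{\sqrt i}-\V(\log k)\quad\text{converges as }k\to\infty,\label{eq:kmt1}\\
\sup_{k\ge j}\Big|\sqrt{2j}\sum_{i=j+1}^k\frac{\varepsilon_i^\circ}i-\int_{\log j}^{\log k}e^{-(r-\log j)/2}\dd\V(r)\Big|\to0\quad\text{as }j\to\infty.\label{eq:kmt2}
\end{gather}
By \eqref{eq:kmt1}, the process $\V(\Lambda s)/\sqrt\Lambda$ is uniformly within $\op(1)$ of a function of $(\varepsilon_i^\circ)_{i\ge2}$. Since $\delta_{(1)}\prob I(U_1\le1/2)$, the asymptotic independence follows.

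By Lemma \ref{lem:bounds}(c), for $j\le k\le m$,
\begin{equation}\label{eq:v}
\log(v_k/v_j)=\Op(j^{-1/3}+\Lambda^{-1}),\qquad y_{1,k}=\tfrac12\log k+\Op(1).
\end{equation}
As $v_1=1$, this bounds $v_k$ and $1/v_k$. Write
\[
\frac{Q_k}{v_m}=\sum_{i\le k}\frac{\varepsilon_i}{\sqrt i}+P_k,\qquad P_k=\sum_{i\le k}\Big(\frac{v_i}{v_m}-1\Big)\frac{\varepsilon_i}{\sqrt i}.
\]
The ratio $v_i/v_m=\sqrt{m/i}\,S_{i+1,m}$ is $\mathcal G_{i+1}$-measurable. Replace $v_i/v_m-1$ by zero whenever its modulus exceeds $H(i^{-1/3}+\Lambda^{-1})$. By \eqref{eq:v}, with high probability this changes nothing. After the replacement, Doob's inequality gives, for $0\le J<m$,
\[
\E\max_{J\le k\le m}(P_m-P_k)^2\le CH^2\{(J+1)^{-2/3}+\Lambda^{-1}\}.
\]
Thus $P_k=\Op(1)$ for $k\le m$, and $P_k=P_m+\op(1)$ for $k\ge k_n^\alpha$.

Together with \eqref{eq:diff} and \eqref{eq:kmt1}, this shows that $\sqrt2Q_k/v_m-\V(\log k)$ is $\Op(1)$ for $k\le m$. For $k\ge k_n^\alpha$ it equals $-x_n+\op(1)$, where $x_n=\Op(1)$ does not depend on $k$. In the latter range we may replace $v_m$ by $v_k$, because $v_m/v_k=1+\Op(\Lambda^{-1})$ and $Q_k=\Op(\sqrt\Lambda)$. Lemma \ref{lem:rep}(c) reads
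\[
\sqrt k(\theta_k-1)=\frac{Q_k-(1-\delta_{(1)})(1+y_{1,k})}{v_k}+\Op\big(\sqrt{k/k_n}\big).
\]
This proves (b). It also proves (a), since $\sup_u|\V(u)|/(1+u)^{2/3}<\infty$.

For (c), let $j=j(y)$. Both $e^{-y}$ and the first factor in Lemma \ref{lem:rep}(a) are $\Op(\sqrt{j/k})$. Hence
\[
e^{-y/8}\sqrt k\,|\hat S_k(y)-e^{-y}|\le\Op(1)\Big(\frac jk\Big)^{1/16}\Big\{\sqrt j\max_{i\in\{j,j+1\}}|M_{i,k}|+\sqrt{\frac j{k_n}}+\frac1{\sqrt j}\Big\}.
\]
For $j\le\sqrt k$, the right side is $\Op(k^{-1/32}\Lambda^{1/3})=\op(1)$. For $j>\sqrt k$, use \eqref{eq:diff} and \eqref{eq:kmt2}. By integration by parts, the modulus of the integral in \eqref{eq:kmt2} is at most
\[
2\max_{\log j\le r\le\log k}|\V(r)-\V(\log k)|\le2(k/j)^{1/16}\mathcal N(\log k).
\]
So the right side is at most $\Op(1)\mathcal N(\log k)+\op(1)$. Finally, $\theta_k\prob1$ uniformly by (b), and for $\theta_k\in[1/2,2]$ the triangle inequality gives
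\[
D_k^{\CM}\le C\sqrt k\Big\{\sup_ye^{-y/8}|\hat S_k(y)-e^{-y}|+|\theta_k-1|\Big\}.
\]
Together with (b), this proves (c).
\end{proof}

\begin{theorem}[Arcsine law at $p=1/2$]\label{thm:critical}
Let Conditions \ref{c2} and \ref{c3} hold. Then $\hat k^{\KS}=\Op(1)$ and $(1-\delta_{(1)})\hat k^{\CM}=\Op(1)$. Moreover,
\[
\pr\big(\hat k^{\CM}\le k_n^{\,s}\big)\to\frac12+\frac1\pi\arcsin\sqrt s,\qquad0<s\le1.
\]
Neither rule gives a consistent estimator of $\gamma_X$.
\end{theorem}

\begin{proof}
We again restrict attention to $k\le m=\lfloor Ck_n\rfloor$. On $\{\delta_{(1)}=0\}$, Lemma \ref{lem:crit}(a) contradicts the bound of Lemma \ref{lem:acc}(b) for all large $k$. Hence $(1-\delta_{(1)})\hat k^{\CM}=\Op(1)$. Since $\hat k^{\KS}\le\hat k^{\CM}$ and $\pr(\delta_{(1)}=0)\to1/2$, inconsistency of both rules follows from \eqref{eq:incons}.

\emph{The KS rule.} Suppose that $D_k^{\KS}<L$ for some $k\ge K$, and let $j\le\sqrt K$. Evaluating the statistic at $y_{j+1,k}$, and using $1/S_{j+1,k}=\Op(\sqrt{k/j})$, we get
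\[
\big|1-\exp\{-y_{j+1,k}/\theta_k-\log S_{j+1,k}\}\big|=\Op(j^{-1/2}).
\]
We have $y_{j+1,k}=\Op(\log k)$, so \eqref{eq:basic}, \eqref{eq:log} and Lemma \ref{lem:acc}(b) give
\[
y_{j+1,k}/\theta_k+\log S_{j+1,k}=M_{j+1,k}+\Op(j^{-1}+k^{-1/3}).
\]
Hence there are $H$ and $j_0$, not depending on $K$, such that with high probability the existence of such a $k$ forces $\sqrt j|M_{j+1,k}|\le H$ for $j_0\le j\le\sqrt K$. By subtraction,
\[
\sqrt j\,|M_{j+1,2j}|\le2H\qquad\text{for all }j=2^l\in[j_0,\sqrt K/2].
\]
This event no longer involves $k$. As $n\to\infty$, the variables $\sqrt jM_{j+1,2j}$ converge jointly to the independent variables $\sqrt j\sum_{j<i\le2j}\varepsilon_i^\circ/i$. As $l\to\infty$, the laws of these tend to the centered normal law with variance $1/4$. The limiting probability of the event therefore vanishes as $K\to\infty$, and $\hat k^{\KS}=\Op(1)$.

Now write $\hat k=\hat k^{\CM}$ and $g_x(u)=\sup\{r\le u:\V(r)=x\}$, with $\sup\emptyset=0$. By L\'evy's theorem, $g_0(\Lambda)/\Lambda$ has distribution function $(2/\pi)\arcsin\sqrt s$. The last zero is an almost surely continuous functional of the Brownian path, so $g_0(\Lambda)/\Lambda$ is asymptotically independent of $\delta_{(1)}$. It remains to prove that
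\begin{equation}\label{eq:goal}
\log\hat k=g_0(\Lambda)+\op(\Lambda)\qquad\text{on }\{\delta_{(1)}=1\}.
\end{equation}

\emph{Upper bound.} Fix $\alpha\in(0,1)$. If $\hat k\ge k_n^\alpha$, then Lemmas \ref{lem:acc}(b) and \ref{lem:crit}(b) give $\V(\log\hat k)=\Op(\Lambda^{1/3})=\op(\sqrt\Lambda)$. Also $\log\hat k\le\Lambda+\Op(1)$. The Brownian motion $\V(\Lambda s)/\sqrt\Lambda$ has no zero in $(g_0(\Lambda)/\Lambda,1]$. By continuity of its paths,
\[
\log\hat k\le\max\{\alpha\Lambda,g_0(\Lambda)\}+\op(\Lambda).
\]
As $\alpha$ is arbitrary, this is one half of \eqref{eq:goal}.

\emph{Lower bound.} Fix $0<\alpha<\alpha'<1$, $x\in\mathbb R$ and $\eta>0$, and put $g=g_x(\alpha'\Lambda)$. We claim that, with probability tending to one,
\begin{equation}\label{eq:claim}
g<\alpha\Lambda,\quad\text{or some }u\in[g-\sqrt\Lambda,g]\text{ has }\V(u)=x\text{ and }\mathcal N(u)<\eta.
\end{equation}

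First let $\V'$ be any standard Brownian motion. Put $\zeta_0=0$, and let $\zeta_{l+1}$ be the first zero of $\V'$ after $\zeta_l+1$. The pieces of the path between these times are i.i.d. Hence the events
\[
\Big\{\sup_{r\ge0}e^{-r/16}|\V'(\zeta_l+r)|<\eta\Big\},\qquad l\ge0,
\]
form a stationary ergodic sequence. They have positive probability, as Gaussian measures of centered balls. So one of them occurs almost surely, and with probability tending to one it occurs with $\zeta_l\le\sqrt\Lambda$.

Let $\sigma_x$ be the first time at which $\V$ hits $x$. With probability tending to one, $\sigma_x\le\alpha\Lambda/2$. Given such a value of $\sigma_x$ and a value $g\ge\alpha\Lambda$, the process $\V-x$ on $[\sigma_x,g]$ is a Brownian bridge \citep[Chapter XII]{RY}, of length at least $g/2$. A reversed bridge is a bridge, and the law of its first half has density at most $\sqrt2$ with respect to Wiener measure. The preceding paragraph therefore applies to $\V(g-r)-x$, $0\le r\le g/4$. It provides $u\in[g-\sqrt\Lambda,g]$ with $\V(u)=x$ for which the part $r\ge3g/4$ of the supremum defining $\mathcal N(u)$ is below $\eta$. The remaining part is at most
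\[
2e^{-(\alpha\Lambda/4-\sqrt\Lambda)/16}\max_{r\le\Lambda}|\V(r)|=\op(1).
\]
This proves \eqref{eq:claim}.

Apply Lemma \ref{lem:crit}(c) with exponents $\alpha/2$ and $\alpha'$. Choose $H$ so that, with high probability, both $|x_n|$ and the factor $\Op(1)$ there are at most $H$. Put $\eta=L/(4H)$. With probability tending to one, \eqref{eq:claim} holds for all $x$ in a fixed finite $\eta$-net of $[-H,H]$, and so for the point $x$ of the net nearest to $x_n$.

If $g_x(\alpha'\Lambda)\ge\alpha\Lambda$, take the corresponding $u$ and put $k=\lfloor e^u\rfloor$. Then $u-\log k\le k_n^{-\alpha/2}$. The modulus of continuity of $\V$ on $[0,\Lambda]$ at this distance is $\op(1)$, so
\[
D_k^{\CM}\le2H\eta+\op(1)=L/2+\op(1),
\]
and $k$ is accepted. In either case, $\log\hat k\ge g_x(\alpha'\Lambda)-\alpha\Lambda-\sqrt\Lambda-1$.

A Brownian motion takes both signs in every left neighborhood of its last zero before a fixed time. By scaling, $g_x(\alpha'\Lambda)=g_0(\alpha'\Lambda)+\op(\Lambda)$ for each $x$ in the net. Finally, $\pr(g_0(\alpha'\Lambda)\ne g_0(\Lambda))$ does not depend on $n$ and vanishes as $\alpha'\uparrow1$. Letting $\alpha\downarrow0$ and $\alpha'\uparrow1$ proves \eqref{eq:goal}.
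\end{proof}

\section{Applications}\label{sec:app}

We now use the same tools to obtain a procedure that works for every $p\in(0,1]$. In this section $\hat k=\hat k^{\TT}$, and we write $\hat k(L)$ when the bound matters.

\subsection{A selection rule for all censoring levels}

In Lemma \ref{lem:rep}(d) all the $\varepsilon_i$ have the same weight, so the largest observations play no special role in $D_k^{\TT}$. When the bias is negligible, Theorem \ref{thm:seq} shows that $D_k^{\TT}$ has the Kolmogorov limit law, whatever the values of $p$ and $\gamma_X$. Put
\[
c_\beta=b\max_{0\le u\le1}(u-u^{1+\beta})=b^2(1+\beta)^{-1/\beta}.
\]

\begin{theorem}[The total-time-on-test rule]\label{thm:ttt}
Let $p\in(0,1]$.
\begin{itemize}
\item[(a)] For every fixed $L>0$, $\tilde\gamma_{\hat k}\prob\gamma_X$.
\item[(b)] Under Condition \ref{c2}, for every fixed $L>0$ and with $\tau=\sup\{t:\D^{\TT}(t)<L\}$,
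\[
\Big(\frac{\hat k}{k_n},\ \sqrt{N_{\hat k}}\Big(\frac{\tilde\gamma_{\hat k}}{\gamma_X}-1\Big)\Big)\dist\Big(\tau,\frac{\X(\tau)}{\sqrt\tau}\Big).
\]
\item[(c)] Under Condition \ref{c2}, let $L=L_n\to\infty$ with $L_n=n^{o(1)}$. Let $m$ be an intermediate sequence with $c_\beta\sqrt{m/p}\,|a(n/m)|\sim L_n$. Then $\hat k(L_n)/m\prob1$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a small $\kappa>0$. For $K$ large, with high probability all $j\in[K,n/K]$ satisfy
\begin{equation}\label{eq:lln}
|N_j/j-p|\le\kappa,\qquad|\tilde\theta_j-1|\le\kappa.
\end{equation}
The first bound is the law of large numbers, since $N_j$ lies between the two counts $\#\{i\le j:U_i\le p\pm\omega(E_{j+1})\}$. For the second, let $\kappa'>0$. Potter's bounds give $|B_{i,j}|\le\kappa'(1+E_i-E_{j+1})$ once $E_{j+1}$ is large, and $\sum_{i\le j}(E_i-E_{j+1})=\sum_{i\le j}\xi_i$. Now use Lemmas \ref{lem:rep}(d) and \ref{lem:bounds}(b).

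Let $k$ be accepted, and put $l=k\wedge\lfloor n/K\rfloor$ and $l'=\lfloor l/2\rfloor$. Suppose that $l'\ge K$. For $j\in\{l',l\}$, the definition of $D_k^{\TT}$ and the inequality $k\le2Kl$ give
\[
|\tilde\theta_j/\tilde\theta_k-1|<L\sqrt{N_k}/N_j\le C_KL/\sqrt l,
\]
where $C_K$ depends only on $K$ and $p$. Once $l/L^2$ is large enough, it follows that
\begin{equation}\label{eq:two}
|\tilde\theta_k-\tilde\theta_l|+|\tilde\theta_l-\tilde\theta_{l'}|\le C_K'L/\sqrt l.
\end{equation}
For fixed $L$ we have $\hat k\prob\infty$, exactly as in the proof of Theorem \ref{thm:light}. So \eqref{eq:lln} and \eqref{eq:two} prove (a).

Now assume Condition \ref{c2}. Let $m=k_n$ in case (b), and let $m$ be as stated in case (c). In both cases $m=n^{2\beta/(1+2\beta)+o(1)}$, so $m/L^2\to\infty$. By Lemma \ref{lem:bounds}(b),(d) and Lemma \ref{lem:rep}(d), after enlarging $K$ we have with high probability
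\[
\tilde\theta_j-1=\{b/p+O(\kappa)\}\,a(n/j)+\Op(j^{-1/2}\lambda_m(j)),\qquad K\le j\le n/K.
\]
Also $a(n/l')/a(n/l)$ is within $\kappa$ of $2^{-\beta}$. For small $\kappa$ and $l\ge m$, \eqref{eq:two} therefore implies
\[
\sqrt l\,|a(n/l)|\le\Op(1)\{L+\lambda_m(l)\}.
\]
By Potter's bounds, the left side is at least $cL\sqrt{l/m}$. Hence $l=\Op(m)$. Since $m=o(n)$, it follows that $\hat k=\Op(m)$.

Part (b) now follows from Theorem \ref{thm:seq} and Lemma \ref{lem:last}, as in the proof of Theorem \ref{thm:light}. In case (c), $\sqrt m=o(m|a(n/m)|)$. So Lemma \ref{lem:rep}(d) and \eqref{eq:bias} give $J_j=m\,a(n/m)\{b(j/m)^{1+\beta}+\op(1)\}$ for $j\le Cm$. By \eqref{eq:cusum}, $D^{\TT}_{\lfloor mt\rfloor}/L_n\prob t^{1/2+\beta}$ locally uniformly on $(0,\infty)$. Together with $\hat k=\Op(m)$, this proves (c).
\end{proof}

\subsection{Confidence intervals after selection}

Fix $L>0$, and let $\Psi_\beta$ be the distribution function of $|\X(\tau)|/\sqrt\tau$ in Theorem \ref{thm:ttt}(b). It accounts both for the bias and for the randomness of the threshold. By symmetry it does not depend on $\varsigma$, so $\beta$ is its only unknown parameter. It can be computed by simulating a Brownian motion. To estimate $\beta$, put
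\[
k'=\hat k(\log n),\qquad k''=\hat k\big((\log n)^2\big),\qquad\hat\beta=\frac{\log\log n}{\log(k''/k')}-\frac12,
\]
with $\hat\beta=1$ if this is not a positive real number.

\begin{corollary}[Asymptotically exact coverage]\label{cor:ci}
Let $p\in(0,1]$ and let Condition \ref{c2} hold. Then $\hat\beta\prob\beta$. For $\alpha\in(0,1)$ and $\hat q=\Psi_{\hat\beta}^{\leftarrow}(1-\alpha)$, the interval
\[
I_n=\Big\{g>0:\sqrt{N_{\hat k}}\,\big|\tilde\gamma_{\hat k}/g-1\big|\le\hat q\Big\}
\]
has length $\Op(k_n^{-1/2})$ and satisfies $\pr(\gamma_X\in I_n)\to1-\alpha$.
\end{corollary}

\begin{proof}
Let $m'$ and $m''$ be the sequences of Theorem \ref{thm:ttt}(c) for the two bounds. Then $\sqrt{m''/m'}\,a(n/m'')/a(n/m')\sim\log n$. Potter's bounds give $(1/2+\beta)\log(m''/m')\sim\log\log n$, so $\hat\beta\prob\beta$.

Next, $\Psi_\beta$ is continuous. Indeed, $\tau_C=\sup\{t\le C:\D^{\TT}(t)<L\}$ is positive and is a function of the bridge $(\W(s)-s\W(C)/C)_{s\le C}$, which is independent of $\W(C)$. Given this bridge, $\X(\tau_C)/\sqrt{\tau_C}$ is a nondegenerate normal variable. Moreover $\pr(\tau_C=\tau)\to1$ as $C\to\infty$.

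Now let $\beta'\to\beta$, keeping the path of $\W$ fixed. The processes $\X$ and $\D^{\TT}$ converge locally uniformly. By \eqref{eq:lil}, $\D^{\TT}(t)\to\infty$ as $t\to\infty$, uniformly for $\beta'$ near $\beta$. By Lemma \ref{lem:last}, the last-passage times converge almost surely. So $\Psi_{\beta'}\to\Psi_\beta$ weakly, and hence uniformly. Therefore $\Psi_\beta(\hat q)\prob1-\alpha$ and $\hat q=\Op(1)$. Both claims follow from Theorem \ref{thm:ttt}(b) and $N_{\hat k}/\hat k\prob p$.
\end{proof}

\subsection{The optimal sample fraction}

By \eqref{eq:amse}, the asymptotic mean squared error of $\tilde\gamma_k$ is smallest at $k=t_*k_n$, where $t_*=(2\beta b^2)^{-1/(1+2\beta)}$. We recover this number by combining the selections at two bounds, as \cite{DK} do for complete data.

\begin{corollary}[Optimal constant]\label{cor:opt}
Let $p\in(0,1]$ and let Condition \ref{c2} hold. Suppose that $t^\beta a(t)$ has a finite nonzero limit, as is the case when $F_X$ and $F_Y$ both belong to the Hall class. Put
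\[
k^*=\bigg\lfloor\Big(\frac{\hat\beta}{2(1+\hat\beta)^{2+2/\hat\beta}}\Big)^{1/(1+2\hat\beta)}\,\frac{(k')^2}{k''}\bigg\rfloor.
\]
Then $k^*/(t_*k_n)\prob1$, and $\sqrt{k_n}(\tilde\gamma_{k^*}-\gamma_X)$ has the same normal limit as $\sqrt{k_n}(\tilde\gamma_{\lfloor t_*k_n\rfloor}-\gamma_X)$.
\end{corollary}

\begin{proof}
The sequence in Theorem \ref{thm:ttt}(c) now satisfies $m\sim k_n(L_n/c_\beta)^{2/(1+2\beta)}$. Hence $(k')^2/(k''k_n)\prob c_\beta^{-2/(1+2\beta)}$. The first claim follows from $\hat\beta\prob\beta$ and
\[
\frac{c_\beta^2}{2\beta b^2}=\frac\beta{2(1+\beta)^{2+2/\beta}}.
\]
The second follows from the locally uniform convergence in Theorem \ref{thm:seq}.
\end{proof}

\section{Conclusion}\label{sec:conc}

Under the stated conditions, selecting the largest sample fraction accepted by the Extreme Kolmogorov--Smirnov or Cram\'er--von Mises statistic gives a consistent tail index estimator if and only if more than half of the tail is uncensored. In that case it attains the rate of the best deterministic choice for every bound $L$. This agrees with the insensitivity to $L$ reported by \cite{BO}, whose simulations of the rules all have $p>1/2$. For $p\le1/2$ no fixed bound restores consistency. The total-time-on-test statistic removes the restriction on $p$ and permits inference at the selected threshold.

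\end{document}
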